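\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{FT}{Feldman's theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Qp}{\mathbb{Q}_p}
\newcommand{\Zp}{\mathbb{Z}_p}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\noindent{\Large\bf On the Li--Zheng theorem for singular distributions
on the field of $p$-adic numbers}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.}
Let $\xi_1,\dots,\xi_4$ be independent $p$-adic random variables with
nonvanishing characteristic functions, and let $\xi_2$ and $\xi_3$ have a
common distribution $\mu$. G.~Feldman showed that the joint distribution of
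$L_1=\xi_1+a_2\xi_2+a_3\xi_3$ and $L_2=b_2\xi_2+b_3\xi_3+\xi_4$, with nonzero
coefficients, can fail to determine $\mu$ up to shift exactly when
$a_3/a_2=b_3/b_2=k$ is a $p$-adic unit. We find how singular $\mu$ must be for
uniqueness to return. If $k$ is a root of unity, even a discrete $\mu$ need not
be determined. For every other unit $k$, the distribution $\mu$ is determined
whenever $L_1$ or $L_2$ is singular. For such $k$, all singular $\mu$ are
determined if and only if $p$ is odd and the order of $k$ modulo $p$ is not
divisible by $4$. For such $k$ we also express in terms of entropy the least
Hausdorff dimension of an undetermined $\mu$. It always exceeds $1/2$, and the
constant $1/2$ is best possible.

\section{Introduction}

I.~Kotlarski \cite{K} observed that the distributions of three independent
real random variables with nonvanishing characteristic functions can be
recovered, up to shift, from the joint distribution of two of their
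differences. S.~Li and X.~Zheng \cite{LZ} allowed two identically distributed
common summands $\xi_2$, $\xi_3$, that is, they studied the forms
\begin{equation}\label{forms}
L_1=\xi_1+a_2\xi_2+a_3\xi_3,\qquad L_2=b_2\xi_2+b_3\xi_3+\xi_4 .
\end{equation}
G.~Feldman \cite{F} freed their theorem from moment assumptions and carried it
over to other fields. For the field $\Qp$ of $p$-adic numbers he obtained the
following result \cite[Theorem 3.2, Proposition 3.4]{F}.

\begin{FT}
Suppose that $\xi_1,\dots,\xi_4$ are independent $\Qp$-valued random variables
with nonvanishing characteristic functions, that $\xi_2$ and $\xi_3$ have the
same distribution $\mu$, and that the coefficients in \eqref{forms} are nonzero.
Unless
\begin{equation}\label{exc}
a_2b_3=a_3b_2\quad\text{and}\quad |a_2|_p=|a_3|_p,
\end{equation}
the distributions of all $\xi_j$ are determined up to shift by that of
$(L_1,L_2)$. If \eqref{exc} holds, this is false for some $\mu$.
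\end{FT}

The counterexample in \cite{F} has a continuous density. On the discrete field
$\mathbb Q$, by contrast, the only exceptional coefficients are
$(a_3,b_3)=-(a_2,b_2)$ \cite[Theorem 4.3]{F}. So one may suspect that the
failure on $\Qp$ is due to the smoothness of $\mu$ as much as to the
coefficients. This suggests a question which we have not found in the
literature.

\textit{How singular must $\mu$ be for the Li--Zheng theorem to hold on $\Qp$
under condition \eqref{exc}?}

From now on the coefficients are nonzero and satisfy \eqref{exc}. We put
$k=a_3/a_2$, so that $|k|_p=1$.

\begin{definition}
A distribution $\mu$ on $\Qp$ with a nonvanishing characteristic function is
called identifiable if the following holds. Let $(\xi_j)$ and $(\eta_j)$ be two
quadruples of independent random variables with nonvanishing characteristic
functions. Let $\xi_2,\xi_3$ have the distribution $\mu$, and let
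$\eta_2,\eta_3$ be identically distributed. If the two quadruples give the
same joint distribution of the forms \eqref{forms}, then for every $j$ the
distribution of $\eta_j$ is a shift of that of $\xi_j$.
\end{definition}

Note that the $\eta_j$ are not required to be singular. Singularity and
absolute continuity always refer to the Haar measure. We write $\dim\mu$ for
the least Hausdorff dimension of a Borel set of full $\mu$-measure.

The answer depends on the arithmetic of $k$. In Section 2 we show that there
are discrete nonidentifiable distributions if $k$ is a root of unity, and that
for all other $k$ the singularity of $L_1$ or of $L_2$ implies
identifiability. In the remaining sections $k$ is not a root of unity. In
Section 3 we prove that every singular $\mu$ is identifiable if $p$ is odd and
the order of $k$ modulo $p$ is not divisible by $4$. In Section 4 we find the
least dimension $\delta(p,k)$ of a nonidentifiable distribution. In Section 5 we
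prove that $1/2<\delta(p,k)<1$ in all cases not covered by Section 3, and that
$1/2$ is sharp. For example, for $k=2$ every singular distribution with a
nonvanishing characteristic function is identifiable on $\mathbb Q_3$ and on
$\mathbb Q_7$, whereas on $\mathbb Q_5$ identifiability first fails in dimension
$$
\delta(5,2)=\frac12+\Bigl(1-\frac1{\sqrt5}\Bigr)\log_5\frac{1+\sqrt5}{2}
=0.665\ldots
$$

On the real line, the recovery of a distribution from a linear form in its
independent copies was studied by D.~Belomestny \cite{B}. Our methods are closer
to the F.~and M.~Riesz theorem on local fields. J.-A.~Chao \cite{C} proved it for
multipliers given by odd multiplicative characters of ramification degree one,
M.~Taibleson \cite{T} showed that it fails for even ones, and S.~Janson \cite{J}
treated general martingale transforms. R.~Ayoush, D.~Stolyarov and
M.~Wojciechowski \cite{ASW1}, see also \cite{ASW2}, found a sharp entropy bound
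for the dimension of a vector measure whose martingale differences lie in a
fixed subspace. These works are the models for Sections 3 and 4, but they
concern a fixed linear constraint. Our equation is quadratic. It produces a
multiplier which is unknown, changes from scale to scale, may be unbounded, and
may link several generations of balls. Moreover, an extremal example has to be a
pair of probability distributions with nonvanishing characteristic functions.

\section{Linear forms with a singular distribution}

Put $(x,y)=\exp(2\pi i\{xy\})$, where $\{\cdot\}$ is the $p$-adic fractional
part, and $\hat\mu(y)=\int(x,y)\,d\mu(x)$. The Haar measure is normalized so
that $\Zp$ has measure $1$. We call $B_n(x)=x+p^n\Zp$ a ball of level $n$.
Denote by $E_x$ the point mass at $x$, by $\mu|_B$ the restriction of $\mu$ to
$B$, and by $\mu^{(l)}$ the image of $\mu$ under $x\mapsto lx$. Recall that
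$\hat\mu$ vanishes for $|y|_p>p^n$ if and only if $\mu$ has a density which is
constant on the balls of level $n$.

The problem reduces to the equation
\begin{equation}\label{main}
\nu*\nu^{(k)}=\mu*\mu^{(k)} .
\end{equation}
The reduction is essentially item 2a of the proof of Theorem 3.2 in \cite{F}.

\begin{lemma}\label{red}
Suppose that $\hat\mu$ does not vanish. If \eqref{main} holds for a distribution
$\nu$ which is not a shift of $\mu$, then $\mu$ is not identifiable. If
$k\ne-1$, then $\mu$ is identifiable if and only if $\nu=\mu$ is the only
distribution satisfying \eqref{main}.
\end{lemma}

\begin{proof}
Put $c=b_2/a_2$ and $\zeta=a_2(\xi_2+k\xi_3)$. Then
$(L_1,L_2)=(\xi_1+\zeta,\,c\zeta+\xi_4)$. Since \eqref{main} implies that
$\hat\nu$ does not vanish, the first statement follows.

Let $k\ne-1$. If $\nu=\mu*E_x$ satisfies \eqref{main}, then $(1+k)x=0$, so
$x=0$. This proves the necessity. Conversely, take two quadruples as in the
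definition, and let $f_j$ be the ratio of the characteristic functions of
$\eta_j$ and $\xi_j$. With $g(y)=f_2(a_2y)f_2(a_3y)$ we have
$f_1(u)g(u+cv)f_4(v)=1$. Hence $f_1(u)=1/g(u)$, $f_4(v)=1/g(cv)$ and
$g(u+v)=g(u)g(v)$. As $g(-y)=\overline{g(y)}$, we get $|g|=1$. Thus
$g(y)=(a,y)$ for some $a$, and $f_1$, $f_4$ are characters. The distribution of
$\eta_2-a/(a_2+a_3)$ satisfies \eqref{main}, so it equals $\mu$.
\end{proof}

Suppose that $k$ is not a root of unity. Let $G$ be the closure of
$\{k^{2j}:j\in\mathbb Z\}$. Then $kG$ is the closure of the set of odd powers
of $k$. Define $r\ge1$ by $p^{-r}=|k^{p-1}-1|_p$ if $p$ is odd, and by
$2^{-r}=|k^2-1|_2$ if $p=2$. Write $k=k_0k_1$, where $k_0$ is a root of unity and
$k_1\in1+2p\Zp$. The structure of the group of units gives
\begin{equation}\label{G}
G=\langle k_0^2\rangle\,(1+p^r\Zp).
\end{equation}
For a ball $B=B_n(x)$ we have $1_B(t)=p^{-n}\int_{|z|_p\le p^n}(t-x,z)\,dz$.
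Therefore, for every finite measure $\mu$,
\begin{equation}\label{loc}
\widehat{\mu|_B}(y)=p^{-n}\int_{|z|_p\le p^n}(-x,z)\,\hat\mu(y+z)\,dz .
\end{equation}
If $|y|_p\ge p^{n+r}$, then by \eqref{G} all points $y+z$ in this integral
belong to $Gy$.

\begin{lemma}\label{local}
Let $k$ not be a root of unity. Let distributions $\mu$, $\nu$ with nonvanishing
characteristic functions satisfy \eqref{main}, and put $f=\hat\nu/\hat\mu$. Then
$f(y)f(ly)=1$ for all $l\in kG$, and for every ball $B$ of level $n$
$$
\widehat{\nu|_B}(y)=f(y)\,\widehat{\mu|_B}(y),\qquad |y|_p\ge p^{n+r}.
$$
\end{lemma}

\begin{proof}
We have $f(y)f(ky)=1$, whence $f(k^2y)=f(y)$. By continuity, $f$ is constant on
each set $Gy$. It remains to apply \eqref{loc}.
\end{proof}

\begin{theorem}\label{th1}
Suppose that $k$ is not a root of unity and $\hat\mu$ does not vanish. If
$\mu*\mu^{(k)}$ is singular, then $\mu$ is identifiable. In particular, this is
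so if $L_1$ or $L_2$ has a singular distribution.
\end{theorem}

\begin{proof}
Let $\nu$ satisfy \eqref{main}, and let $B$ be a ball. By Lemma \ref{local}, the
Fourier transforms of $\mu|_B*(\mu|_B)^{(k)}$ and $\nu|_B*(\nu|_B)^{(k)}$ agree
outside a compact set. So the difference of these measures is absolutely
continuous. But both are majorized by the singular measure $\mu*\mu^{(k)}$. Hence
they are equal, and comparing total masses we get $\mu(B)^2=\nu(B)^2$. Thus
$\nu=\mu$. The last statement holds because every convolution factor of a
singular distribution is singular.
\end{proof}

The assumption on $k$ cannot be dropped. For odd orders we adapt the classical
example of two characteristic functions with equal squares
\cite[\S XV.2a]{Fe}.

\begin{proposition}\label{roots}
If $k$ is a root of unity, then there is a discrete distribution with a
nonvanishing characteristic function which is not identifiable.
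\end{proposition}

\begin{proof}
Let $d$ be the order of $k$.

1. Let $d$ be even. Put
$\mu=\frac23E_0+\frac{2}{3d}\sum_{j=0}^{d/2-1}E_{k^{2j}}$ and $\nu=\mu^{(k)}$.
Then $|\hat\mu|\ge1/3$ and $\nu^{(k)}=\mu$, so \eqref{main} holds. The
distributions are different and both have mass $2/3$ at zero. Hence $\nu$ is not
a shift of $\mu$.

2. Let $d$ be odd. Let $\Phi$ be the function of period $1$ equal to
$\max(1-6|t|,0)$ for $|t|\le1/2$, and put
$$
\Psi(t)=\tfrac13\bigl(\Phi(t-\tfrac13)+\Phi(t-\tfrac12)+\Phi(t-\tfrac23)\bigr).
$$
The Fourier coefficients $c_n$ of $\Phi$ are nonnegative and summable. Those of
$\Psi$ are real and at most $c_n$ in modulus. So $\Phi\pm\Psi$ are the Fourier
series of two distributions $\sigma_\pm$ on $\mathbb Z$. We have $\Phi\Psi=0$,
and the only common zeros of $\Phi$ and $\Psi$ modulo $1$ are $\pm1/6$. On $\Qp$
we have $\hat\sigma_\pm(y)=(\Phi\pm\Psi)(\{y\})$, where the denominator of
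$\{y\}$ is a power of $p$. Thus $\hat\sigma_+^2=\hat\sigma_-^2$ does not vanish.

Let $\mu_\pm$ be the convolution of the distributions $\sigma_\pm^{(k^j)}$,
$0\le j<d$. Then $\mu_\pm^{(k)}=\mu_\pm$, so $\mu_+$ and $\mu_-$ satisfy
\eqref{main}. Both are concentrated on the ring $\mathbb Z[k]$, which we embed
in $\mathbb C$ by $k\mapsto e^{2\pi i/d}$. The integral of
$\exp(2\pi is\operatorname{Re}x)$ with respect to $\mu_\pm$ is
$\prod_j(\Phi\pm\Psi)(s\cos(2\pi j/d))$. If $s$ is slightly greater than $1/6$,
then only the argument with $j=0$ lies outside $(-1/6,1/6)$, because $d$ is odd.
The two products are then nonzero and have opposite signs. Hence
$\mu_+\ne\mu_-$, and Lemma \ref{red} applies.
\end{proof}

\section{Random variables with a singular distribution}

In the rest of the article $k$ is not a root of unity. Let $\lambda$ be a
distribution with $\lambda(B_n(x))>0$. Denote by $\lambda_{n,x}$ the image of
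$\lambda|_{B_n(x)}/\lambda(B_n(x))$ under the map $t\mapsto p^{-n}(t-x)$. This is
a distribution on $\Zp$, and up to shift it depends only on the ball $B_n(x)$.
Let $\cF_n$ be the $\sigma$-algebra generated by the balls of level $n$.

For $\mu$ and $\nu$ as in Lemma \ref{local} we write
\begin{equation}\label{phi}
\lambda=\tfrac12(\mu+\nu),\qquad d\mu=(1+\varphi)\,d\lambda,\qquad
d\nu=(1-\varphi)\,d\lambda,\qquad |\varphi|\le1 .
\end{equation}

\begin{lemma}\label{key}
Fix $m\ge r$ and put
$$
\gamma_n(x)=\sup\bigl\{\min\bigl(|\hat\lambda_{n,x}(y)|,|\hat\lambda_{n,x}(ly)|\bigr):
\ p^r\le|y|_p\le p^m,\ l\in kG\bigr\}.
$$
Then $\sum_{n\ge0}\gamma_n(x)^2<\infty$ for $\lambda$-almost all $x$ with
$\varphi(x)\ne0$.
\end{lemma}

\begin{proof}
Conditional expectations are taken with respect to $\lambda$. Put
$\varphi_n=\mathbf E[\varphi\,|\,\cF_n]$ and
$\varepsilon_n=\mathbf E[\,|\varphi_{n+m}-\varphi_n|\ |\,\cF_n]$. Martingale
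differences are orthogonal, so
$$
\int\sum_{n\ge0}\varepsilon_n^2\,d\lambda
\le\sum_{n\ge0}\|\varphi_{n+m}-\varphi_n\|^2_{L^2(\lambda)}\le m .
$$
Let $p^r\le|y|_p\le p^m$ and $w=p^{-n}y$. The character $t\mapsto(t,w)$ is
$\cF_{n+m}$-measurable. Hence Lemma \ref{local} gives
$$
\int_{B_n(x)}(t,w)\bigl(1-\varphi_{n+m}(t)-f(w)(1+\varphi_{n+m}(t))\bigr)\,d\lambda(t)=0 .
$$
Replacing $\varphi_{n+m}$ by the constant $\varphi_n=\varphi_n(x)$, we obtain
$$
|1-\varphi_n-f(w)(1+\varphi_n)|\cdot|\hat\lambda_{n,x}(y)|
\le(1+|f(w)|)\,\varepsilon_n(x).
$$
The first factor is at least $\bigl||f(w)|-1+\varphi_n(1+|f(w)|)\bigr|$. This is
at least $|\varphi_n|(1+|f(w)|)$ provided that $(|f(w)|-1)\varphi_n\ge0$. Since
$f(w)f(lw)=1$, the last condition holds for $w$ or for $lw$. Therefore
$|\varphi_n|\gamma_n\le\varepsilon_n$. As $\varphi_n\to\varphi$ almost
everywhere, the lemma follows.
\end{proof}

We note that
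\begin{equation}\label{odd}
kG\cap\{1,-1\}\ne\emptyset\iff
p\ne2\ \text{and the order of $k$ modulo $p$ is not divisible by $4$}.
\end{equation}
Indeed, if $p$ is odd, then $k_1\in G$, and by \eqref{G} the left side means that
an odd power of $k_0$ equals $\pm1$. The order of $k_0$ is the order of $k$
modulo $p$. If $p=2$, then $|k_1-1|_2=2^{1-r}$ and $G=1+2^r\mathbb Z_2$, so
neither $k$ nor $-k$ belongs to $G$.

\begin{theorem}\label{th2}
Suppose that $p$ is odd, $k$ is not a root of unity, and the order of $k$ modulo
$p$ is not divisible by $4$. If distributions $\mu$, $\nu$ with nonvanishing
characteristic functions satisfy \eqref{main}, then $\mu-\nu$ is absolutely
continuous. In particular, every singular distribution with a nonvanishing
characteristic function is identifiable.
\end{theorem}

\begin{proof}
1. Apply Lemma \ref{key} with $m=r$. By \eqref{odd} we may take $l=1$ or $l=-1$,
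so $\gamma_n(x)=\sup_{|y|_p=p^r}|\hat\lambda_{n,x}(y)|$. Put
$$
D_n(x)=p^n\lambda(B_n(x)),\qquad
s_n(x)=\max_{t\in B_n(x)}\Bigl|\frac{D_{n+1}(t)}{D_n(x)}-1\Bigr| .
$$
For $t\in B_n(x)$ and $j\ge0$ the inversion formula gives
$$
D_{n+j}(t)=D_n(x)\int_{|y|_p\le p^j}\hat\lambda_{n,x}(y)\,(p^{-n}(x-t),y)\,dy .
$$
Subtracting the identities with $j=r$ and $j=r-1$, we find
\begin{equation}\label{s}
s_{n+r-1}\le p^r\gamma_n\,D_n/D_{n+r-1}.
\end{equation}

2. We show that $\sum s_n^2<\infty$ almost everywhere on $\{\varphi\ne0\}$.
Summing over balls, we see that $\int D_n/D_{n+r-1}\,d\lambda\le1$. By the Fatou
lemma, for almost every $x$ there is $C\ge1$ such that $D_N\le CD_{N+r-1}$ for
infinitely many $N$. Fix such an $x$ at which also $\sum\gamma_n^2<\infty$. Put
$C'=(2p)^rC$, and choose one of these $N$ so large that $p^rC'\gamma_n\le1/2$ for
all $n\ge N$. We claim that
\begin{equation}\label{ind}
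D_n\le C'D_{n+r-1},\qquad n\ge N.
\end{equation}
Assume this for all indices from $N$ to $n-1$. By \eqref{s}, we have $s_i\le1/2$,
and hence $D_i\le2D_{i+1}$, for $N+r-1\le i\le n+r-2$. If $n\ge N+r-1$, this gives
$D_n\le2^{r-1}D_{n+r-1}$. Otherwise
$$
D_n\le p^rD_N\le p^rCD_{N+r-1}\le C'D_{n+r-1}.
$$
So \eqref{ind} holds, and \eqref{s} yields $\sum s_n^2<\infty$.

3. We finish as in the absolute continuity criterion of Kabanov, Liptser and
Shiryaev \cite{KLS}. Put $q_n=D_{n+1}/D_n$. If $q^1,\dots,q^p$ are the values of
$q_n$ on the $p$ subballs of a ball of level $n$, then these subballs have
conditional probabilities $q^j/p$. Hence
$$
0\le\mathbf E[q_n-1\,|\,\cF_n]=\frac1p\sum_j(q^j-1)^2\le s_n^2,
\qquad \mathbf{Var}[q_n\,|\,\cF_n]\le s_n^2 .
$$
A square integrable martingale converges almost everywhere on the set where the
sum of its conditional variances is finite. Thus $\sum(q_n-1)$ converges almost
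everywhere on $\{\varphi\ne0\}$, and there the sequence
$D_n\le D_0\exp\sum_{i<n}(q_i-1)$ is bounded.

Let $E$ be a Haar null set. Covering $E$ by balls of small total Haar measure, we
see that $\lambda(E\cap\{\sup_{n\ge0} D_n\le c\})=0$ for each $c$. So
$\lambda(E\cap\{\varphi\ne0\})=0$, and $\mu|_E=\nu|_E$ by \eqref{phi}. If $\mu$ is
singular, we take $E$ with $\mu(E)=1$ and obtain $\nu=\mu$.
\end{proof}

\section{Random variables with a distribution of small dimension}

Let $\cA$ be the set of distributions $\rho$ on $\Zp$ such that
\begin{equation}\label{AB}
\hat\rho(y)\hat\rho(ly)=0,\qquad l\in kG,
\end{equation}
for all $|y|_p>1$. Equivalently, $\rho*\rho^{(l)}$ is the Haar distribution on
$\Zp$ for every $l\in kG$. Let $\cB\supset\cA$ be the set of distributions on
$\Zp$ satisfying \eqref{AB} for all $|y|_p\ge p^r$. Both sets are nonempty and
weakly compact. Put
$$
H_m(\rho)=-\sum_B\rho(B)\log_p\rho(B),\qquad h_m=\min_{\rho\in\cA}H_m(\rho),
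$$
where $B$ runs over the balls of level $m$. Convolution with the Haar distribution
on $p^m\Zp$ preserves $\cA$ and $H_m$. So $h_m$ solves a finite-dimensional
problem: it is the least entropy of a random residue $\zeta$ modulo $p^m$ such that
$\zeta+k^j\zeta'$ is uniform for all odd $j$, where $\zeta'$ is an independent
copy of $\zeta$.

\begin{lemma}\label{ent}
{\rm1.} If $\rho\in\cB$, then all $\rho_{n,x}$, $n\ge0$, belong to $\cB$, and
$H_m(\rho)\ge h_m-r+1$.

{\rm2.} The limit $\delta=\delta(p,k)=\lim_{m\to\infty}h_m/m$ exists, and
\begin{equation}\label{delta}
h_m-r+1\le m\delta\le h_m,\qquad m\ge1 .
\end{equation}
In particular, $\delta=h_1$ if $r=1$.
\end{lemma}

\begin{proof}
1. Let $|y|_p\ge p^r$. By \eqref{loc}, if $\hat\rho_{n,x}(y)\ne0$, then $\hat\rho$
is nonzero at some point of $Gp^{-n}y$. By \eqref{AB}, this cannot happen for both
$y$ and $ly$. Hence $\rho_{n,x}\in\cB$. Next, the characteristic function of the
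uniform distribution on $\{0,\dots,p^t-1\}$ vanishes for $1<|y|_p\le p^t$.
Convolution with this distribution for $t=r-1$ maps $\cB$ into $\cA$ and increases
$H_m$ by at most $r-1$.

2. Let $\rho,\rho'\in\cA$. Let $\zeta\in\{0,\dots,p^m-1\}$ be the residue of a
random variable with distribution $\rho$, and let $\zeta'$ be independent of
$\zeta$ with distribution $\rho'$. The characteristic function of
\begin{equation}\label{cat}
\zeta+p^m\zeta'
\end{equation}
equals $\hat\rho(y)$ for $|y|_p\le p^m$ and always contains the factor
$\hat\rho'(p^my)$. So the distribution of \eqref{cat} belongs to $\cA$, and
$h_{m+n}\le h_m+h_n$. On the other hand, item 1 and the chain rule give
\begin{equation}\label{chain}
H_{n+m}(\rho)=H_n(\rho)+\int H_m(\rho_{n,x})\,d\rho(x)\ge H_n(\rho)+h_m-r+1,
\qquad\rho\in\cA .
\end{equation}
Thus $h_m$ is subadditive and $h_m-r+1$ is superadditive. Now use Fekete's lemma.
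\end{proof}

\begin{theorem}\label{th3}
Suppose that $k$ is not a root of unity.

{\rm1.} If distributions $\mu$, $\nu$ with nonvanishing characteristic functions
satisfy \eqref{main}, then $\mu(E)=\nu(E)$ for every Borel set $E$ of Hausdorff
dimension less than $\delta(p,k)$. In particular, $\mu$ is identifiable if
$\dim\mu<\delta(p,k)$.

{\rm2.} There is a distribution $\mu$ on $\Zp$ with a nonvanishing characteristic
function and with $\dim\mu=\delta(p,k)$ which is not identifiable.
\end{theorem}

\begin{proof}
1. We use notation \eqref{phi} and the local entropy averages of Hochman and
Shmerkin \cite{HS}. By Lemma \ref{key}, for almost every $x$ with $\varphi(x)\ne0$
all weak limit points of the sequence $\lambda_{n,x}$ belong to $\cB$. Since $H_m$
is weakly continuous, Lemma \ref{ent} gives
$\liminf_nH_m(\lambda_{n,x})\ge h_m-r+1$ for every $m$. The random variables
$$
I_j(x)=\log_p\frac{\lambda(B_{jm}(x))}{\lambda(B_{(j+1)m}(x))}
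$$
are bounded in $L^2(\lambda)$, and
$\mathbf E[I_j\,|\,\cF_{jm}]=H_m(\lambda_{jm,x})$. By the strong law of large
numbers for martingale differences,
$$
\liminf_{n\to\infty}\frac{-\log_p\lambda(B_n(x))}{n}\ge\frac{h_m-r+1}{m}
$$
almost everywhere on $\{\varphi\ne0\}$. Letting $m\to\infty$, we may replace the
right side by $\delta$. Hence for $s<\delta$ the set $\{\varphi\ne0\}$ is, up to a
$\lambda$-null set, a countable union of sets on each of which
$\lambda(B_n(x))\le p^{-sn}$ from some fixed level on. Each of these sets meets a
set of zero $s$-dimensional Hausdorff measure in a $\lambda$-null set. Thus
$\mu|_E=\nu|_E$ if $E$ has dimension less than $\delta$. If $\mu(E)=1$, then
$\nu=\mu$.

2. We construct $\mu$ and $\nu$ by successive refinement.

2$a$. Let $s>\delta$ and $\eta>0$. Then there are $m\ge1$ and $\rho\in\cA$ such that
$\hat\rho(y)=0$ for $|y|_p>p^m$, and $\rho$ gives mass at least $1-\eta$ to a union
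of at most $\eta p^{sm}$ balls of level $m$.

Indeed, choose $m_0$ and $s'$ with $h_{m_0}/m_0<s'<s$. Using \eqref{cat}, join $N$
independent blocks of $m_0$ digits, each of entropy $h_{m_0}$, and let all further
digits be independent and uniform. Put $m=Nm_0$. By the law of large numbers, the
total mass of the balls of level $m$ with mass at least $p^{-s'm}$ tends to $1$ as
$N\to\infty$. There are at most $p^{s'm}$ such balls.

2$b$. We say that $(\mu,\nu)$ is a \emph{pair of level $n$} if $\mu$ and $\nu$ are
distributions on $\Zp$ with strictly positive densities constant on the balls of
level $n$, equation \eqref{main} holds, and $\hat\mu(y)\ne0$ for $|y|_p\le p^n$.
Let such a pair be given, and let $s>\delta$, $0<\varepsilon<1$. We shall find a
pair $(\mu',\nu')$ of some level $n'>n$ with the following properties.
\begin{itemize}
\item[(i)] $\hat\mu'(y)=\hat\mu(y)$ and $\hat\nu'(y)=\hat\nu(y)$ for $|y|_p\le p^n$.
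\item[(ii)] There is a finite family of balls of levels at most $n'$ whose union
has $\mu'$-measure at least $1-3\varepsilon$, and the sum of the $s$th powers of
whose diameters is at most $\varepsilon$.
\end{itemize}
The idea is to give each ball $B_n(u)$, $0\le u<p^n$, its own range of
frequencies. Put $t_0=n$. Given $t_u$, take $m_u$ and $\rho_u$ from item 2$a$ with
$\eta=\varepsilon p^{-t_u}$, and put $t_{u+1}=t_u+m_u$. Put $n'=t_{p^n}$. Let
$\sigma_u$ be the distribution of $u+p^n\vartheta+p^{t_u}\zeta$, where $\vartheta$
is uniform on $\{0,\dots,p^{t_u-n}-1\}$ and $\zeta$ is independent of $\vartheta$
with distribution $\rho_u$. Then $\sigma_u$ gives mass at least $1-\varepsilon$ to
a union of at most $\varepsilon p^{-n}p^{sm_u}$ balls of level $t_{u+1}$. The sum of
the $s$th powers of the diameters of these balls, over all $u$, is at most
$\varepsilon$.

We have $\hat\sigma_u(y)=(u,y)$ for $|y|_p\le p^n$. For $|y|_p>p^n$ the function
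$\hat\sigma_u$ vanishes outside the set
$$
S_u=p^{-t_u}G\cdot\{y:|y|_p>1,\ \hat\rho_u(y)\ne0\}
\subset\{p^{t_u}<|y|_p\le p^{t_{u+1}}\}.
$$
This set is invariant under multiplication by $-1$ and $k^2$ and under shifts by
$\Zp$. Since $\rho_u\in\cA$, it does not meet $kS_u$. Put
$c_u=\nu(B_n(u))/\mu(B_n(u))$. On $A=\{p^n<|y|_p\le p^{n'}\}$ define
$$
f=c_u\ \text{on }S_u,\qquad f=1/c_u\ \text{on }kS_u,\qquad
f=1\ \text{elsewhere}.
$$
The function $f$ is real, even and $\Zp$-periodic, and $f(y)f(ky)=1$. Hence $1_A$
and $f1_A$ are the Fourier transforms of real signed measures $\theta$ and
$\theta'$ on $\Zp$. They have total mass zero and densities constant on the balls
of level $n'$. For $\tau>0$ put
\begin{align*}
\mu'&=(1-\varepsilon)\sum_u\mu(B_n(u))\,\sigma_u+\varepsilon\mu+\tau\theta,\\
\nu'&=(1-\varepsilon)\sum_u\nu(B_n(u))\,\sigma_u+\varepsilon\nu+\tau\theta'.
\end{align*}
Then (i) holds, $\hat\nu'=f\hat\mu'$ on $A$, and both transforms vanish for
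$|y|_p>p^{n'}$. So $\mu'$ and $\nu'$ satisfy \eqref{main}. For small $\tau$ their
densities are strictly positive and (ii) holds. Finally, $A$ is a finite union of
cosets of $\Zp$, and on each of them $\hat\mu'$ equals $\tau$ plus a constant. So
$\hat\mu'$ does not vanish on $A$ for all small $\tau>0$.

2$c$. Start with the distributions on $\Zp$ with densities
$1\pm(2p)^{-1}(p\,1_{p\Zp}-1)$. Their characteristic functions equal
$\pm(2p)^{-1}$ for $|y|_p=p$, so they form a pair of level $1$. Apply item 2$b$
repeatedly, with $s=\delta+1/i$ and $\varepsilon=2^{-i}$ at the $i$th step. By (i),
the pairs converge weakly to distributions $\mu\ne\nu$ which satisfy \eqref{main},
and $\hat\mu$ does not vanish. By Lemma \ref{red}, $\mu$ is not identifiable.

Let $U_i$ be the union of the balls in (ii) at the $i$th step. Later steps do not
change its mass, so $\mu(U_i)\ge1-3\cdot2^{-i}$. Hence $\limsup U_i$ has full
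$\mu$-measure. By (ii), its $s$-dimensional Hausdorff measure is zero for every
$s>\delta$. Thus $\dim\mu\le\delta$, and equality holds by statement 1.
\end{proof}

\section{The value of the critical dimension}

\begin{theorem}\label{th4}
Suppose that $k$ is not a root of unity.

{\rm1.} If $p$ is odd and the order of $k$ modulo $p$ is not divisible by $4$, then
$\delta(p,k)=1$. In all other cases $\delta(p,k)<1$.

{\rm2.} We always have $\delta(p,k)>1/2$.

{\rm3.} For every $p\equiv1\pmod4$ the infimum of $\delta(p,k)$ over all such $k$
equals $1/2$.
\end{theorem}

\begin{proof}
1. We use \eqref{odd}. If $kG$ contains $1$ or $-1$, then $\cA$ consists of the
Haar distribution alone, and $\delta=1$. Otherwise consider the distribution on
$\Zp$ with density $1+\operatorname{Re}(x,p^{-r})$. Outside $\Zp$ its
characteristic function is supported in $\pm p^{-r}G$, so it belongs to $\cA$. It is
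not uniform modulo $p^r$. Hence $\delta\le h_r/r<1$.

2. For $\rho\in\cA$ we have $m=H_m(\rho*\rho^{(k)})\le2H_m(\rho)$, so
$\delta\ge1/2$. Assume that $\delta=1/2$. Consider the open set
$$
W=\{(u,v)\in\Zp^2:\ v\ne0,\ |u+kv|_p\le p^{-r}|v|_p\}.
$$
For $\rho,\rho'\in\cB$ let $\kappa(\rho,\rho')$ be the measure of $W$ with respect
to $(\rho*\rho^{(-1)})\otimes(\rho'*\rho'^{(-1)})$. The function $\kappa$ is lower
semicontinuous and does not change when $\rho$ or $\rho'$ is shifted.

2$a$. We first find $\omega\in\cB$ with $\kappa(\omega,\omega)=0$, averaging over
directions as in \cite{Ka}. Fix $m$ and $\rho\in\cA$ with $H_m(\rho)=h_m$. By
\eqref{delta} and \eqref{chain}, $H_n(\rho)\le n/2+2r$ for $0\le n<m$. By Jensen's
inequality,
\begin{equation}\label{w}
w_n:=\sum_B\rho(B)^2\ge p^{-H_n(\rho)}\ge p^{-n/2-2r},
\end{equation}
where $B$ runs over the balls of level $n$.

Let $U$ and $V$ be independent with distribution $\rho*\rho^{(-1)}$. For every
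$l\in k+p^r\Zp\subset kG$ the variable $U+lV$ has the Haar distribution on $\Zp$.
Therefore
$$
p^N\int_{k+p^r\Zp}\mathbf P(|U+lV|_p\le p^{-N})\,dl\le1,\qquad N\ge0.
$$
If $(U,V)\in W$, then $-U/V\in k+p^r\Zp$. So for large $N$ those $l\in k+p^r\Zp$
for which $|U+lV|_p\le p^{-N}$ form a ball of measure $p^{-N}/|V|_p$. The Fatou
lemma gives $\mathbf E[1_W(U,V)/|V|_p]\le1$, whence
\begin{equation}\label{en}
\sum_{n\ge0}p^n\,\mathbf P\bigl((U,V)\in W,\ |V|_p\le p^{-n}\bigr)\le2 .
\end{equation}
Choose a point $x$ in each ball $B$ of level $n$ of positive mass. Let $P_n$ be the
distribution on $\cB$ which assigns the weight $\rho(B)^2/w_n$ to $\rho_{n,x}$. On
$W$ we have $|u|_p=|v|_p$, and the inequality defining $W$ is homogeneous. Hence the
$n$th term of \eqref{en} equals $p^nw_n^2\iint\kappa\,dP_n\,dP_n$. By \eqref{w},
there is $n<m$ with
$$
\iint\kappa\,dP_n\,dP_n\le2p^{4r}/m .
$$
Let $m\to\infty$, and let $P$ be a weak limit point of the distributions so
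obtained on the compact set $\cB$. By semicontinuity, $\iint\kappa\,dP\,dP=0$. Since
the set $\{\kappa>0\}$ is open, $\kappa(\omega,\omega)=0$ for every $\omega$ in the
support of $P$.

2$b$. Let $K$ be the support of such an $\omega$. As $W$ is open, it does not meet
$(K-K)\times(K-K)$. Hence the map $\Pi(x,x')=x+kx'$ is injective on $K\times K$. In
particular, $K$ contains no ball.

Since $\omega\in\cB$, the density of $\omega*\omega^{(k)}$ exists and is constant on
the balls of level $r$. Fix $x\in K$ and put $B_0=B_r(x)$. Let $c>0$ be the value of
this density on the ball $B_0+kB_0$. For a ball $B\subset B_0$ consider the measure
$\omega|_B*(\omega|_{B_0})^{(k)}$. By \eqref{loc} and \eqref{AB}, its Fourier
transform has compact support, so it has a locally constant density. By
injectivity, it is the restriction of $\omega*\omega^{(k)}$ to
$\Pi((K\cap B)\times(K\cap B_0))$. So its density takes only the values $0$ and $c$,
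and its total mass $\omega(B)\omega(B_0)$ is a rational multiple of $c$. It follows
that all the ratios $\omega(B)/\omega(B_0)$ are rational.

Thus $\omega_{r,x}$ gives rational mass to every ball. As in the theory of $p$-adic
tilings (see, e.g., \cite{FFS}), this implies that $\hat\omega_{r,x}(y)$ and
$\hat\omega_{r,x}(ky)$ are Galois conjugate elements of a cyclotomic field. For
$|y|_p\ge p^r$ their product is zero by Lemma \ref{ent}, so both are zero. Then
$\omega_{r,x}$ has a locally constant density, and $K$ contains a ball. This
contradiction shows that $\delta>1/2$.

3. Let $m$ be even and $Q=p^m$. Take an integer $k$ with $k^2\equiv-1\pmod Q$. Put
$N=\lceil\sqrt{Q/2}\,\rceil$ and consider the Fej\'er distribution
$$
\rho(x)=\frac1{NQ}\Bigl|\sum_{j=0}^{N-1}e^{2\pi ijx/Q}\Bigr|^2,\qquad |x|<Q/2,
$$
on the residues modulo $Q$. Its Fourier transform is supported on the residues $j$
with $|j|<\sqrt{Q/2}$. Suppose that two of them satisfy $j'\equiv lj$, where $l$ is
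an odd power of $k$. Then $Q$ divides $j^2+j'^2<Q$, so $j=j'=0$. Hence $h_m$ does
not exceed the entropy of $\rho$. Since $\rho(x)\le Q/(4Nx^2)$ for $x\ne0$, the set
$\{|x|>m\sqrt Q\}$ has mass at most $1/m$. Therefore
$h_m\le2+\log_p(2m\sqrt Q+1)$, and \eqref{delta} gives
$\delta(p,k)\le1/2+O(m^{-1}\log m)$.
\end{proof}

Combining Proposition \ref{roots} with Theorems \ref{th2}, \ref{th3} and \ref{th4},
we obtain the answer to our question.

\begin{corollary}
Assume \eqref{exc}, and consider distributions on $\Qp$ with nonvanishing
characteristic functions.

{\rm1.} All discrete distributions are identifiable if and only if $k$ is not a root
of unity. In this case all distributions of dimension at most $1/2$ are
identifiable, and $1/2$ cannot be replaced by a greater absolute constant.

{\rm2.} All singular distributions are identifiable if and only if $k$ is not a root
of unity, $p$ is odd, and the order of $k$ modulo $p$ is not divisible by $4$.
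\end{corollary}

In particular, for $p\equiv3\pmod4$ singular counterexamples exist only when $k$ is
a root of unity, while for $p=2$ they exist for every unit $k$.

\begin{remark}
Let $p=5$ and $k=2$. Then $r=1$, so $\delta=h_1$. We have to minimize the entropy
over the distributions modulo $5$ whose Fourier transform vanishes at $\pm1$ or at
$\pm2$. Multiplication by $2$ interchanges the two cases. In the second case
$\rho(x)=\frac15(1+\operatorname{Re}(ce^{2\pi ix/5}))$, where $c$ ranges over a
regular pentagon. Entropy is concave, so the minimum is attained at a vertex. Up to
shift, a vertex is the distribution
$$
\rho(0)=\frac1{\sqrt5},\qquad\rho(\pm1)=\frac12\Bigl(1-\frac1{\sqrt5}\Bigr),
\qquad\rho(\pm2)=0 .
$$
Its entropy is the value of $\delta(5,2)$ given in the introduction.
\end{remark}

Our arguments depend on the fact that the group $G$ is open. In a proper finite
extension of $\Qp$ it is not, and we leave the following problem open.

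\textit{Let the random variables take values in a finite extension of $\Qp$, and let
$k$ be a unit which is not a root of unity. What is the least Hausdorff dimension of
a nonidentifiable distribution?}

\end{document}
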